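\documentclass[12pt]{article}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsfonts,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\def\bbeta{\boldsymbol{\beta}}
\def\bmu{\boldsymbol{\mu}}
\def\bDelta{\boldsymbol{\Delta}}
\def\bOmega{\boldsymbol{\Omega}}
\def\bGamma{\boldsymbol{\Gamma}}
\def\bomega{\boldsymbol{\omega}}
\def\bdelta{\boldsymbol{\delta}}
\def\bpsi{\boldsymbol{\psi}}
\def\bzeta{\boldsymbol{\zeta}}
\def\bxi{\boldsymbol{\xi}}
\def\bnu{\boldsymbol{\nu}}
\def\X{{\bf X}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\e{{\bf e}}
\def\E{{\rm E}}

\title{Variable selection for longitudinal survey data:\\ the exact price of the survey weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the sample size needed to select the variables of a marginal model from a longitudinal survey, when false selections must be prevented however the inclusion probabilities depend on the responses. Under regularity conditions it is, to first order, the larger of two quantities. The first is the sample size needed without any such protection. The second is the one at which the efficient survey-weighted estimator finds the signs of the non-zero coefficients. For independent covariates, with $d^{\gamma}$ non-zero coefficients out of $d$ and design effect $D$, the threshold is proportional to $\max\{(1+\sqrt{\gamma})^2,\gamma D\}$, whereas ranking by survey-weighted scores requires at least $D(1+\sqrt{\gamma})^2$. Hence a design effect of at most four costs nothing, whatever the value of $\gamma$. This threshold is attained by one explicit rule, based on a quadratic inference function, which models neither the within-subject correlation nor the sampling mechanism.
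\end{abstract}

\noindent {\em AMS classification}: Primary 62D05; secondary 62F12, 62J15.

\noindent {\em Keywords}: Design effect; informative sampling; longitudinal data; model selection; quadratic inference functions; sharp threshold; super-population model.

\section{Introduction}

Subjects usually enter a longitudinal survey with unequal probabilities, and these probabilities may be related to the responses. An analysis which ignores the design can then report covariates that have no effect in the population. Survey weights remove this bias, but they multiply variances by a design effect, even when the design happens to be ignorable (see \cite{kish92}). One may instead model the sampling mechanism, as in \cite{ps99}, or test whether the weights are needed, as in \cite{dd83}. The protection is then lost if the model is wrong or the test has little power.

For variable selection in marginal models, the existing methods use the weights throughout. A penalized survey-weighted generalized estimating equation (GEE) was proposed in \cite{www14}. Dumitrescu, Qian and Rao \cite{dqr21} replaced it by a weighted version of the quadratic inference function (QIF) of \cite{qll00}, in order to gain efficiency when the within-subject correlation is unknown. They studied the oracle property of \cite{fl01} for a fixed number of covariates. In their simulations, an unweighted procedure found the true model in fewer than ten percent of the samples. A growing number of covariates was considered in \cite{wzq12} without survey weights, and in \cite{jt26} for inference after a survey-weighted LASSO.

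These papers leave open how efficient a selection method can be if it must remain valid under informative sampling. For estimation the answer is the semiparametric efficiency bound (see \cite{chamberlain87}, \cite{ks13} and \cite{mtk22}), and the design effect cannot be avoided. For selection, sharp thresholds are known in linear and sequence models without a sampling design (see \cite{gjwy12}, \cite{bnst18} and \cite{gs20}). It is natural to expect that the threshold for a survey is obtained by inserting the efficiency bound in those results. We show that it is not.

We require a rule to avoid false selections under all sampling mechanisms, and to find the true model on a working family of distributions. The working family may, for example, consist of ignorable designs or follow a parametric model for the mechanism. Theorems \ref{suff} and \ref{nec} show that the necessary and sufficient sample size is, to first order,
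$$\max\{n_{\rm find},\ n_{\rm sign}\}.$$
Here $n_{\rm find}$ is the sample size needed by the best rule which trusts the working family. The quantity $n_{\rm sign}$ is the one at which the efficient weighted estimator gives the correct signs of the non-zero coefficients. The weights are therefore paid for only on the variables that belong to the model, and not on those that have to be searched.

Theorem \ref{explicit} evaluates the threshold for $d$ independent covariates, of which $d^{\gamma}$ have coefficients $\pm b$. If $I_L$ is the Fisher information of one sampled subject, and $I_L/D$ is the semiparametric information, then it is
$$ n=\frac{2\log d}{b^2I_L}\,\max\{(1+\sqrt{\gamma})^2,\ \gamma D\}.$$
Since $4\gamma\le(1+\sqrt\gamma)^2$, the design effect disappears from this formula whenever $D\le4$. One rule attains the threshold without knowing the likelihood, while the lower bound holds for rules that know it.

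The rule selects in any convenient way and then confirms with the weights. Screening followed by testing is an old idea (see \cite{wr09} and \cite{bgh10}; for data-dependent weighting of hypotheses in the linear model, see \cite{sj26}). However, selecting on one part of the sample and confirming on the other requires $n_{\rm find}+n_{\rm sign}$ subjects. To reach the maximum, the same subjects must serve twice. We achieve this by asking for unanimity of the selection over replicates which contain almost the whole sample. Stability was used for related purposes in \cite{mb10}, \cite{ts13} and \cite{zj23}. Our analysis of unanimity adapts the bounds for correlation distillation in \cite{morss06} and \cite{mos13}.

Section \ref{framework} gives the framework. Section \ref{replicates} treats selection on overlapping replicates, in finite samples and for stratified multistage designs. In Section \ref{main} we construct the weighted tests and prove the general threshold. Section \ref{example} contains the explicit threshold and the adaptive rule. The thresholds are asymptotic, concern exact recovery with bounded variables, and are proved for Poisson and rejective sampling.

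\section{The model: assumptions and notations}
\label{framework}

The population consists of $N$ independent copies of $(\X,\y,z)$. Here $\y\in\mathbb{R}^m$ contains the responses at $m$ occasions, $\X$ is an $m\times d$ matrix with columns $\x_1,\ldots,\x_d$, and $z>0$ is a size measure, which may depend on $(\X,\y)$ in any way. The marginal model is $\E(\y\mid\X)=\bmu(\X\bbeta)$, where $\bmu$ applies a known function $\mu$ to each coordinate.

Subjects are included independently, with probabilities equal to a constant times $z$. Under the joint model-design probability, given the sample size $n$, the sampled records $O_i=(\X_i,\y_i,w_i)$, with $w_i=1/z_i$, are independent. Their common law $P$ is the population law biased by $z$, so that
\begin{equation}
\E_P(w\e\mid\X)={\bf 0},\qquad \e=\y-\bmu(\X\bbeta). \label{model}
\end{equation}
Conversely, every law which satisfies \eqref{model}, with $w$ bounded away from $0$ and $\infty$, arises in this way. Only the records are observed. In particular, $N$ is not used.

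The integer $m$ and a constant $K$ are fixed, whereas $d$, $P$ and a sparsity bound $\bar s\ge1$ may depend on $n$. Throughout, we assume

$(M_0)$ $K^{-1}\le\mu'\le K$, $|\mu''|\le K$ and $\bar s\,\log(dn)\log^2n=o(n^{1/2})$.

\noindent A link such as the logistic one can be modified outside a bounded range of linear predictors so as to satisfy $(M_0)$. Let ${\cal M}$ be the class of all laws $P$ for which

$(M_1)$ the entries of $\X$ and $\y$ are bounded by $K$, and $K^{-1}\le w\le K$;

$(M_2)$ the eigenvalues of $\E_P(\X^T\X)$ lie in $[K^{-1},K]$;

$(M_3)$ \eqref{model} holds for a vector $\bbeta$ whose support $S=S(P)$ has at most $\bar s$ elements.

\noindent The vector $\bbeta$ is unique, by $(M_0)$ and $(M_2)$. Let ${\cal P}={\cal P}_n\subset{\cal M}$ be the working family. A {\em rule} is a possibly randomized map from samples to subsets of $\{1,\ldots,d\}$.

\begin{definition}
A rule $\hat S$ is design-valid at level $\alpha$ if
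$$\limsup_{n\to\infty}\ \sup_{P\in{\cal M}}P^n\{\hat S\not\subset S(P)\}\le\alpha.$$
It is consistent on ${\cal P}$ if $\sup_{P\in{\cal P}}P^n\{\hat S\neq S(P)\}\to0$.
\end{definition}

\begin{remark}
{\rm With $\alpha=0$, these notions are unchanged under rejective sampling of fixed size $n$, based on the Poisson probabilities $p_i=nz_i/(N\E z)\le1/2$. Indeed, let $\hat n$ be the Poisson sample size. The joint law used above has density ${\rm Pr}(\hat n=n\mid z_1,\ldots,z_N)/{\rm Pr}(\hat n=n)$ with respect to the rejective one. By the local limit theorem for sums of Bernoulli variables, this density is bounded. It is also bounded away from zero on the event $|\sum p_i-n|\le M\sqrt n$, which has probability at least $1-M^{-2}$. Hence the same events have vanishing probability under the two laws.}
\end{remark}

We write $\|\cdot\|$ for the Euclidean and operator norms, ${\bf 1}_k$ for the $k$-th unit vector, and $C$ for a constant, independent of $n$ and $P$, which may change from line to line. Let $\dot\bmu(\bbeta)={\rm diag}\{\bmu'(\X\bbeta)\}\X$ and
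$$\bar w=\E_P(w\mid\X),\qquad \bOmega=\E_P(w^2\e\e^T\mid\X),\qquad {\cal I}=\E_P[\bar w^2\dot\bmu(\bbeta)^T\bOmega^{-1}\dot\bmu(\bbeta)].$$
The matrix ${\cal I}$ is the semiparametric information of \eqref{model}; see \cite{chamberlain87}. Put
$${\bf u}_k={\cal I}^{-1}{\bf 1}_k,\quad v_k=({\cal I}^{-1})_{kk},\quad {\bf a}_k=\bar w\,\bOmega^{-1}\dot\bmu(\bbeta){\bf u}_k,\quad g_k=w\,{\bf a}_k^T\e,\quad t_k=\frac{n\beta_k^2}{2v_k}.$$
Thus ${\bf a}_k$ is the efficient instrument for $\beta_k$, and
\begin{equation}
\E_P[w\dot\bmu(\bbeta)^T{\bf a}_k]={\bf 1}_k,\qquad \E_P(g_kg_l)=({\cal I}^{-1})_{kl}. \label{eff}
\end{equation}
The following conditions are imposed on the working family only.

$(W_1)$ $\lambda_{\min}(\bOmega)\ge K^{-1}$ almost surely, for every $P\in{\cal P}$.

$(W_2)$ $\|{\bf u}_k\|_1\le K$ and $|S\cup{\rm supp}({\bf u}_k)|\le\bar s$, for every $P\in{\cal P}$ and $k\in S$.

$(W_3)$ From $n_1=\lceil n/\log n\rceil$ records one can compute functions $\hat{\bf a}_1,\ldots,\hat{\bf a}_d$ of $\X$, bounded by a constant whatever the data, such that $\max_{k\in S}\|\hat{\bf a}_k-{\bf a}_k\|_{L^2(P)}=o_P(n^{-1/4})$, uniformly on ${\cal P}$.

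\noindent Under $(W_1)$, the eigenvalues of ${\cal I}$, and hence the $v_k$, are bounded away from $0$ and $\infty$. Condition $(W_2)$ asks for sparsity of the inverse information, and $(W_3)$ is the usual rate for a nuisance function. All three are verified in Section \ref{example}.

\section{Selection on overlapping replicates}
\label{replicates}

In this section the records need not be independent. Let ${\bf O}=(O_1,\ldots,O_n)$ be a sample listed in random order, and let ${\bf O}_{-i}$ omit the $i$-th record. Define ${\cal L}f=\sum_{i=1}^n\{f-\E(f\mid{\bf O}_{-i})\}$ and ${\rm Ent}(f)=\E(f\log f)-\E f\log\E f$. We assume

$(D)$ ${\rm Ent}(f)\le\E(f{\cal L}\log f)$ for every symmetric $f({\bf O})$ bounded away from $0$ and $\infty$.

\begin{remark}
{\rm For independent records, $(D)$ follows from the subadditivity of entropy and Jensen's inequality. For a design of fixed size $n$, Theorem 1 of \cite{cgm21} states that $(D)$ holds if the design is strongly log-concave. This is the case if its generating polynomial has no zero with all variables in the upper half-plane, as for simple random, rejective and Rao--Sampford sampling (see \cite{bj12}). Stratification multiplies generating polynomials. Independent subsampling within primary units replaces each variable by a convex combination of new ones, a record being then a primary unit with its subsample. Both operations preserve the absence of zeros, so $(D)$ holds for the resulting multistage designs.}
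\end{remark}

A {\em replicate} $A$ is obtained by deleting each record independently with probability $\varepsilon\in(0,1)$. Let $T$ be any rule, called the base rule, whose output distribution does not depend on the order of the records. Apply it independently to $B$ replicates, drawn independently given the sample. If all the outputs coincide, we say that they are {\em unanimous}, and we denote their value by $\hat T$.

\begin{theorem}{\rm (Unanimity)}
\label{unan}

Assume $(D)$. There exists a non-random set $T^*$, depending on $T$, $\varepsilon$, $B$ and the law of the sample, such that
$${\rm Pr}(\mbox{the outputs are unanimous and }\hat T\neq T^*)\le2B^{-\varepsilon/4}.$$
\end{theorem}
{\bf Proof.} Let $t=-\log(1-\varepsilon)$ and $q=1-\sqrt{1-\varepsilon}\ge\varepsilon/2$. We first show that, for symmetric $f$ and $g$ with values in $[0,1]$,
\begin{equation}
\E(f\,e^{-t{\cal L}}g)\ge\|f\|_q\|g\|_q\ge(\E f\,\E g)^{1/q},\qquad\mbox{where }\|f\|_q=(\E f^q)^{1/q}. \label{rhc}
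\end{equation}
The second inequality holds because $f^q\ge f$. The first is reverse hypercontractivity. Since Theorem 1.10 of \cite{mos13} is stated for finite spaces, we recall the argument.

By approximation, take $f$ and $g$ bounded away from zero. Put $G=e^{-\tau{\cal L}}g$, which is symmetric, and $p=1-(1-q)e^{\tau}<1$. For $p\ne0$,
$$\E(G^p)\,\frac{d}{d\tau}\log\|G\|_p=(1-p)\left\{\frac{\E(G^{p-1}{\cal L}G)}{p-1}-\frac{{\rm Ent}(G^p)}{p^2}\right\}.$$
The form $\E(F_1{\cal L}F_2)$ is half the sum over $i$ of the expected products of the increments of $F_1$ and $F_2$, when $O_i$ is redrawn given ${\bf O}_{-i}$. On the interval $J$ between two values of $\log G$, Chebyshev's inequality for oppositely monotone functions gives $\int_Je^{(p-1)x}dx\int_Je^xdx\ge|J|\int_Je^{px}dx$. Consequently,
$$\frac{\E(G^{p-1}{\cal L}G)}{p-1}\ge\frac{\E(G^p{\cal L}\log G^p)}{p^2}.$$
By $(D)$ and continuity at $p=0$, the quantity $\|G\|_p$ is non-decreasing in $\tau$. At $\tau=t$ we have $p=q/(q-1)$, and the reverse H\"older inequality gives \eqref{rhc}.

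Next, attach an independent Poisson clock of rate one to each position. When a clock rings, redraw that record given the others. This transforms ${\bf O}$ into a sample ${\bf O}'$ at time $t$, with transition operator $e^{-t{\cal L}}$. Every redraw preserves the law of the sample, so each of ${\bf O}$ and ${\bf O}'$ is independent of the clocks. The set $A$ of records whose clocks did not ring is therefore a replicate of ${\bf O}$, and also a replicate of ${\bf O}'$.

For a collection ${\cal T}$ of models, let $\chi({\bf O})={\rm Pr}\{T(A)\in{\cal T}\mid{\bf O}\}$, $f=\chi^B$ and $g=(1-\chi)^B$. Then
\begin{eqnarray*}
\E[f({\bf O})g({\bf O}')]&\le&\E[f({\bf O})I\{T(A)\notin{\cal T}\}]+\E[g({\bf O}')I\{T(A)\in{\cal T}\}]\\
&=&\E[\chi^B(1-\chi)+(1-\chi)^B\chi]\ \le\ \frac{2}{eB}\ \le\ \frac1B.
\end{eqnarray*}
By \eqref{rhc}, $\min(\E f,\E g)\le B^{-q/2}\le\delta$, where $\delta=B^{-\varepsilon/4}$.

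Finally, list all models as $T_1,T_2,\ldots$, and let $\theta_j$ be the probability of unanimity with value $T_j$. If $\sum\theta_j\le\delta$, any $T^*$ will do. Otherwise, let $j^*$ be the first index with $\sum_{j\le j^*}\theta_j>\delta$, and take ${\cal T}=\{T_1,\ldots,T_{j^*}\}$. Then $\E f>\delta$, so that $\sum_{j>j^*}\theta_j\le\E g\le\delta$. The conclusion holds with $T^*=T_{j^*}$. \hfill $\Box$

\vspace{2mm}
Let $\varphi_k\in\{0,1\}$ be a test of $\beta_k=0$, computed from the whole sample.

\begin{definition}
The confirmed rule returns $\hat S=\hat T$ if the outputs are unanimous and $\varphi_k=1$ for all $k\in\hat T$. Otherwise it returns the empty set.
\end{definition}

\begin{corollary}
\label{confirm}
Assume $(D)$. Let $S$ be a non-random set such that ${\rm Pr}(\varphi_k=1)\le\alpha$ for each $k\notin S$. Then
\begin{eqnarray*}
{\rm Pr}(\hat S\not\subset S)&\le&\alpha+2B^{-\varepsilon/4},\\
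{\rm Pr}(\hat S\ne S)&\le&B\,{\rm Pr}\{T(A)\neq S\}+{\rm Pr}(\varphi_k=0\mbox{ for some }k\in S).
\end{eqnarray*}
\end{corollary}
{\bf Proof.} Outside the event in Theorem \ref{unan}, $\hat S$ is either empty or equal to $T^*$. If $T^*\subset S$, there is then no false selection. Otherwise, fix one $k\in T^*\setminus S$, and note that $\hat S=T^*$ requires $\varphi_k=1$. The second inequality is a union bound. \hfill $\Box$

\vspace{2mm}
As in the intersection-union method of \cite{berger82}, the tests need no correction for multiplicity. The base rule may ignore the design altogether. One may also report the union of $\hat S$ with the output of any other design-valid rule, at the sum of the two levels, so that the discoveries of that rule are not lost.

\section{The confirmed survey-weighted rule}
\label{main}

We return to the framework of Section \ref{framework}. The tests use a one-step correction of a penalized estimator, as in \cite{vdg14} and \cite{cher18}, together with a check on the instrument. Let $\mathbb{P}_1$ denote the average over the first $n_1$ records, called the pilot, and $\mathbb{P}_2$ the average over the others. Put
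$$\lambda=\log n\,\sqrt{\log(dn)/n},\qquad\rho=\sqrt{\bar s}\,\lambda.$$
By $(M_0)$, $\rho=o(n^{-1/4})$ and $\bar s\lambda=\rho^2/\lambda=o(1)$. With $\Psi'=\mu$, let $\hat\bbeta$ minimize
$$\mathbb{P}_1\Big[w\sum_{j=1}^m\{\Psi((\X{\bf b})_j)-y_j(\X{\bf b})_j\}\Big]+\lambda\|{\bf b}\|_1.$$
With the instruments $\hat{\bf a}_k$ of $(W_3)$ computed from the pilot, define
$$\tilde\beta_k=\hat\beta_k+\mathbb{P}_2[w\hat{\bf a}_k^T\{\y-\bmu(\X\hat\bbeta)\}],\qquad\hat\bomega_k={\bf 1}_k-\mathbb{P}_2[w\dot\bmu(\hat\bbeta)^T\hat{\bf a}_k].$$
We use the norm $|\bomega|_*=\sup\{\bomega^T{\bf v}:\|{\bf v}\|\le1,\ \|{\bf v}\|_1\le\sqrt{\bar s}\}$, which is at most $\min(\|\bomega\|,\sqrt{\bar s}\|\bomega\|_\infty)$. For a sequence $\kappa\to\infty$, the test is
\begin{equation}
\varphi_k=I\{|\hat\bomega_k|_*\le n^{-1/4}\mbox{ and }\sqrt n|\tilde\beta_k|>\kappa\}. \label{test}
\end{equation}

\subsection{Asymptotic properties}

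For $c>0$, consider the following two conditions.

$(C_1^c)$ Some rule based on $\lfloor cn\rfloor$ records is consistent on ${\cal P}_n$.

$(C_2^c)$ $\sup_{P\in{\cal P}_n}\sum_{k\in S}\exp(-ct_k)\to0$.

\noindent The rule in $(C_1^c)$ need not be design-valid. In $(C_2^c)$, the $k$-th term is the Chernoff bound for the probability that a ${\cal N}(\beta_k,v_k/(cn))$ variable has the wrong sign. The two conditions thus express that $cn$ subjects suffice for the tasks which define $n_{\rm find}$ and $n_{\rm sign}$.

\begin{lemma}
\label{tests}
Assume $(W_1)$ and $(W_3)$.

${\rm (a)}$ $\sup_{P\in{\cal M}}\max_{k\notin S}P^n(\varphi_k=1)\to0$.

${\rm (b)}$ If $(C_2^c)$ holds for some $c<1$ and $\kappa^2=o(\inf_{P\in{\cal P}}\min_{k\in S}t_k)$, then
$$\sup_{P\in{\cal P}}P^n(\varphi_k=0\mbox{ for some }k\in S)\to0.$$
\end{lemma}
{\bf Proof.} We have $n_1\lambda^2\ge\log n\log(dn)$. By Hoeffding's inequality, with probability tending to one uniformly on ${\cal M}$, all entries of $\mathbb{P}_1(w\X^T\e)$ and of $(\mathbb{P}_1-\E_P)(w\X^T\X)$ are at most $\lambda/2$ in absolute value. We work on this event. Let $\bDelta=\hat\bbeta-\bbeta$. Comparing the penalized criterion at $\hat\bbeta$ and at $\bbeta$ gives
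$$K^{-1}\mathbb{P}_1(w\|\X\bDelta\|^2)\le3\lambda\|\bDelta_S\|_1-\lambda\|\bDelta_{S^c}\|_1.$$
Hence $\|\bDelta\|_1\le4\sqrt{\bar s}\|\bDelta\|$ and $\mathbb{P}_1(w\|\X\bDelta\|^2)\ge(K^{-2}-8\bar s\lambda)\|\bDelta\|^2$. It follows that
$$\|\bDelta\|\le C\rho,\qquad\|\bDelta\|_1\le C\sqrt{\bar s}\rho=o(1).$$

Condition on the pilot. The terms averaged in $\tilde\beta_k$ and $\hat\bomega_k$ are now independent and bounded. Let $\bomega_k$ be the conditional mean of $\hat\bomega_k$. By Hoeffding's inequality, with probability tending to one,
\begin{equation}
\max_k|\hat\bomega_k-\bomega_k|_*\le\sqrt{\bar s}\lambda=\rho. \label{imb}
\end{equation}
By \eqref{model} and a Taylor expansion around $\hat\bbeta$, the conditional bias of $\tilde\beta_k$ is
$$\Delta_k+\E_P[w\hat{\bf a}_k^T\{\bmu(\X\bbeta)-\bmu(\X\hat\bbeta)\}]=\bomega_k^T\bDelta+O(\E_P\|\X\bDelta\|^2)=O(\rho|\bomega_k|_*+\rho^2).$$
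For large $n$, it is at most $n^{-1/2}$ in absolute value whenever $|\bomega_k|_*\le2n^{-1/4}$.

(a) On \eqref{imb}, $\varphi_k=1$ implies $|\bomega_k|_*\le2n^{-1/4}$, an event which depends only on the pilot. If $\beta_k=0$, then on that event Chebyshev's inequality bounds the conditional probability of $\sqrt n|\tilde\beta_k|>\kappa$ by $C/(\kappa-1)^2$.

(b) Let $P\in{\cal P}$ and $k\in S$. By \eqref{eff},
$$\bomega_k=\E_P[w\dot\bmu(\bbeta)^T({\bf a}_k-\hat{\bf a}_k)]+\E_P[w\{\dot\bmu(\bbeta)-\dot\bmu(\hat\bbeta)\}^T\hat{\bf a}_k].$$
Condition $(M_2)$ gives $\|\E_P(\X^T{\bf f})\|\le\sqrt K\|{\bf f}\|_{L^2(P)}$ for any ${\bf f}$. Therefore, by $(W_3)$, $\max_{k\in S}\|\bomega_k\|=o_P(n^{-1/4})$. With probability tending to one, the first requirement in \eqref{test} then holds for all $k\in S$, and all the corresponding biases are at most $n^{-1/2}$.

The terms averaged in $\tilde\beta_k$ differ from $g_k$ by $o_P(1)$ in $L^2(P)$, uniformly in $k\in S$. Their conditional variance is therefore $v_k+o_P(1)$. The event $\sqrt n|\tilde\beta_k|\le\kappa$ requires a deviation of $(1-o(1))|\beta_k|$ from the conditional mean. For pilots in an event of probability tending to one, Bernstein's inequality bounds its conditional probability by
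$$\exp\left\{-\frac{(1-o(1))n\beta_k^2}{2v_k+C|\beta_k|}\right\}\le e^{-ct_k}+e^{-\sqrt n/C}.$$
The two terms correspond to $|\beta_k|\le n^{-1/4}$ and $|\beta_k|>n^{-1/4}$. Their sum over $S$ tends to zero. \hfill $\Box$

\begin{theorem}{\rm (Sufficiency)}
\label{suff}

Assume $(W_1)$ and $(W_3)$. If $(C_1^c)$ and $(C_2^c)$ hold for some $c<1$, then there is a confirmed rule which is design-valid at level $0$ and consistent on ${\cal P}$.
\end{theorem}
{\bf Proof.} Take $\varepsilon=(1-c)/2$. The base rule applies the rule in $(C_1^c)$ to $\lfloor cn\rfloor$ records of the replicate, chosen at random and in random order. It returns the empty set if there are too few records, which has probability tending to zero. Thus $\delta_n=\sup_{P\in{\cal P}}{\rm Pr}\{T(A)\ne S\}\to0$, and we can choose $B\to\infty$ with $B\delta_n\to0$.

By $(C_2^c)$, $\inf_{P\in{\cal P}}\min_{k\in S}t_k\to\infty$, so $\kappa$ can be chosen as in Lemma \ref{tests}(b). Both conclusions follow from Corollary \ref{confirm} and Lemma \ref{tests}. \hfill $\Box$

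\vspace{2mm}
For the converse we use the truncated second moment method (see \cite{ingster97}).

\begin{lemma}
\label{mixture}
Let $P$ and $h_1,\ldots,h_M$ depend on $n$, with $M\to\infty$, $\E_Ph_k=0$ and $\max_k\|h_k\|_\infty\to0$. Assume that, for some $\eta>0$,
$$\max_kn\E_Ph_k^2\le(2-\eta)\log M,\qquad\max_{k\ne l}n|\E_P(h_kh_l)|\to0.$$
If $dP_k=(1+h_k)dP$, then the total variation distance between $P^n$ and $M^{-1}\sum_kP_k^n$ tends to zero.
\end{lemma}
{\bf Proof.} Let $\Lambda_k=\prod_i\{1+h_k(O_i)\}$ and $\tilde\Lambda_k=\Lambda_kI\{\Lambda_k\le M^{1-\eta/4}\}$. Under $P_k^n$, the variable $\log\Lambda_k$ has mean at most $(1-\eta/2+o(1))\log M$ and variance $O(\log M)$. Hence $\E_P\tilde\Lambda_k\to1$, uniformly in $k$.

Moreover, $\E_P\tilde\Lambda_k^2\le M^{1-\eta/4}$, and $\E_P(\tilde\Lambda_k\tilde\Lambda_l)\le\{1+\E_P(h_kh_l)\}^n=1+o(1)$ for $k\ne l$. The average of the $\tilde\Lambda_k$ therefore tends to one in $L^2(P^n)$. It differs from the average of the $\Lambda_k$ by $o(1)$ in $L^1(P^n)$. \hfill $\Box$

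\begin{theorem}{\rm (Necessity)}
\label{nec}

Assume $(W_1)$ and $(W_2)$. If some rule is design-valid at a level $\alpha<1$ and consistent on ${\cal P}$, then $(C_1^c)$ and $(C_2^c)$ hold for every $c>1$.
\end{theorem}
{\bf Proof.} Condition $(C_1^c)$ is immediate. Suppose that $(C_2^c)$ fails for $c=1+2\eta$. Along a subsequence there are then laws $P\in{\cal P}$ with $\sum_{k\in S}e^{-ct_k}\ge c_0>0$. Let $S_j=\{k\in S:j\le t_k<j+1\}$. Summing a geometric series shows that, for some integer $j=j_n\ge0$,
\begin{equation}
|S_j|\ge c_0(1-e^{-\eta})e^{(1+\eta)j}. \label{bin}
\end{equation}
Since $|S_j|\le n$, we have $j=O(\log n)$, and $\beta_k^2=O(n^{-1}\log n)$ for $k\in S_j$.

For each $k\in S_j$ we construct an informative law under which the $k$-th covariate is inactive. Put $\bbeta^{(k)}=\bbeta-(\beta_k/v_k){\bf u}_k$, whose $k$-th coordinate is zero, and
$$\bdelta_k=\bmu(\X\bbeta^{(k)})-\bmu(\X\bbeta),\qquad\bnu=\E_P(w^2\e\mid\X),\qquad h_k=\frac{\bar w\,w\,\e^T\bOmega^{-1}\bdelta_k}{1-\bnu^T\bOmega^{-1}\bdelta_k}.$$
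By $(W_2)$, $\X{\bf u}_k$ and $g_k$ are bounded. Hence $h_k=-(\beta_k/v_k)g_k+O(\beta_k^2)$, uniformly. Also $\E_P(h_k\mid\X)=0$, so $dP_k=(1+h_k)dP$ is a probability law with the same distribution of $\X$. Furthermore,
$$\E_P[(1+h_k)w(\e-\bdelta_k)\mid\X]=-\bar w\bdelta_k+\bar w\,\frac{\bdelta_k-\bdelta_k\bnu^T\bOmega^{-1}\bdelta_k}{1-\bnu^T\bOmega^{-1}\bdelta_k}={\bf 0}.$$
Thus $P_k\in{\cal M}$, with parameter $\bbeta^{(k)}$. Under $P_k$, the event $\{\hat S=S(P)\}$ implies a false selection. By \eqref{eff}, uniformly for $k,l\in S_j$,
\begin{equation}
n\E_P(h_kh_l)=\frac{n\beta_k\beta_l}{v_kv_l}({\cal I}^{-1})_{kl}+o(1),\qquad n\E_Ph_k^2\le2j+3. \label{cross}
\end{equation}

Suppose first that $j$ is bounded along a further subsequence, and take any $k\in S_j$. The second moment of $dP_k^n/dP^n$ is bounded. By the Cauchy-Schwarz inequality and consistency, $P_k^n\{\hat S\neq S(P)\}\to0$. This contradicts $\alpha<1$.

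Suppose now that $j\to\infty$. Join $k$ and $l$ if $|({\cal I}^{-1})_{kl}|>j^{-2}$. By $(W_2)$, each index has at most $Kj^2$ neighbours. Hence $S_j$ contains $M\ge|S_j|/(Kj^2+1)$ indices, no two of which are joined. By \eqref{bin}, $\log M\ge(1+\eta-o(1))j$. For these indices the cross terms in \eqref{cross} are $O(1/j)+o(1)$, so Lemma \ref{mixture} applies. It gives $M^{-1}\sum_kP_k^n\{\hat S=S(P)\}\to1$, which is again a contradiction. \hfill $\Box$

\section{Explicit thresholds}
\label{example}

Let the columns $\x_1,\ldots,\x_d$ be independent copies of a fixed bounded vector, with mean zero and covariance $\bGamma\neq{\bf 0}$. Both time-varying and time-constant covariates are allowed. Denote the law of $\X$ by $H$.

Let $F$ be a fixed law of $(\y,w)$, with bounded support and with $w$ bounded away from zero. It describes the sample when no covariate is active, and it may be informative. Let $\e_0=\y-\bmu({\bf 0})$, and let $\bpsi(\y,w)\in\mathbb{R}^m$ be a fixed bounded score. We assume that $\bOmega_0=\E_F(w^2\e_0\e_0^T)$ is positive definite and that
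$$\E_Fw=1,\qquad\E_F(w\e_0)=\E_F(w\bpsi)={\bf 0},\qquad\E_F(w\e_0\bpsi^T)={\bf I}_m.$$
For small $\|\bbeta\|_1$, define
$$dP_{\bbeta}=c_{\bbeta}(1+\bpsi^T\bxi_{\bbeta})\,dH\,dF,\qquad\bxi_{\bbeta}=\bmu(\X\bbeta)-\bmu({\bf 0}),$$
where $c_{\bbeta}$ is a normalizing constant. Since $\E_F[w(\e_0-\bxi)(1+\bpsi^T\bxi)]={\bf 0}$ for every $\bxi$, the law $P_{\bbeta}$ satisfies \eqref{model}. The Fisher information for one coefficient, the semiparametric information and the design effect, all at $\bbeta={\bf 0}$, are
$$I_L=\mu'(0)^2\E_F(\bpsi^T\bGamma\bpsi),\qquad I_W=\mu'(0)^2{\rm tr}(\bGamma\bOmega_0^{-1}),\qquad D=I_L/I_W.$$
The Cauchy-Schwarz inequality gives $D\ge1$.

Let ${\cal P}$ consist of the laws $P_{\bbeta}$ for which $\bbeta$ has $s$ non-zero entries, each equal to $\pm b$. We assume

$(E)$ $d\to\infty$, $1\le s\le\bar s$, $s=d^{\gamma+o(1)}$ and $nb^2I_L=2r\log d$, for fixed $\gamma\in[0,1)$ and $r>0$.

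\noindent Then $\|\bbeta\|=o(n^{-1/4})$ and $\|\bbeta\|_1=o(1)$. The density of $P_{\bbeta}$ with respect to $P_{\bf 0}$ is $1+o(1)$ uniformly, and $1+O(\|\bbeta\|)$ in $L^2(P_{\bf 0})$. We take $K$ sufficiently large in terms of the fixed objects above, so that in particular ${\cal P}\subset{\cal M}$.

The following {\em adaptive rule} uses only $\mu$, $K$ and $\bar s$. Put
$$\ell=\log\log d,\qquad\varepsilon=\ell^{-1/2},\qquad B=\lceil\log d\rceil,\qquad\kappa=\ell.$$
Divide $[-K,K]^{m+1}$ into $L$ equal dyadic cubes, with $L\le\ell$ as large as possible. Let $\boldsymbol{\phi}(\y,w)$ be the vector of their indicators, and define the extended score ${\bf q}_k=\boldsymbol{\phi}(\y,w)\otimes\x_k$. On a replicate with $n'$ records, let $\bar{\bf q}_k$ and ${\bf C}_k$ be the unweighted averages of ${\bf q}_k$ and ${\bf q}_k{\bf q}_k^T$. The base rule is
$$T=\{k:\ Q_k>2(1+\varepsilon)^4\log d\},\qquad Q_k=n'\,\bar{\bf q}_k^T({\bf C}_k+\ell^{-2}{\bf I})^{-1}\bar{\bf q}_k.$$
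In this QIF the weight is an argument of the basis functions, rather than a multiplier of the score. The tests are those in \eqref{test}, with $\hat{\bf a}_k=\hat{\bf G}\x_k$, where
$$\hat{\bf G}=\frac{\hat\bOmega^{-1}}{\mu'(0)\,\mathbb{P}_1(w\x_1^T\hat\bOmega^{-1}\x_1)},\qquad\hat\bOmega=\mathbb{P}_1(w^2\e_0\e_0^T).$$
We set $\hat{\bf G}={\bf 0}$ if this expression is undefined or has norm greater than $K$.

\begin{lemma}
\label{verify}
Under $(E)$, conditions $(W_1)$, $(W_2)$ and $(W_3)$ hold, and $t_k=(r/D+o(1))\log d$, uniformly on ${\cal P}$ and in $k\in S$.
\end{lemma}
{\bf Proof.} We have $\bar w=1+O(\|\X\bbeta\|)$ and $\bOmega=\bOmega_0+O(\|\X\bbeta\|)$, which gives $(W_1)$. It also gives
$${\cal I}=I_W{\bf I}_d+{\bf R},\qquad{\bf R}=\E_H(\X^T\boldsymbol{\Xi}\X),$$
where $\boldsymbol{\Xi}$ is a function of $\X\bbeta$ with $\|\boldsymbol{\Xi}\|\le C(\|\X\bbeta\|+\|\bbeta\|)$. Hence $\|{\bf R}\|=o(1)$ and $\|{\bf R}{\bf 1}_k\|\le C\|\boldsymbol{\Xi}\x_k\|_{L^2(H)}\le C\|\bbeta\|$.

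The inactive columns are centred and independent of the active ones, so $R_{kl}=0$ for $k\in S$ and $l\notin S$. For $k\in S$, the vector ${\bf u}_k$ is therefore supported on $S$, and
$$\|{\bf u}_k-{\bf 1}_k/I_W\|=\|{\cal I}^{-1}{\bf R}{\bf 1}_k\|/I_W\le C\|\bbeta\|.$$
Since $\sqrt s\|\bbeta\|=\|\bbeta\|_1=o(1)$, this proves $(W_2)$. It also shows that $v_k\to1/I_W$, which gives the formula for $t_k$.

Finally, let ${\bf G}=\mu'(0)\bOmega_0^{-1}/I_W$. The same estimates give $\|{\bf a}_k-{\bf G}\x_k\|_{L^2}\le C\|\bbeta\|$. As $\hat{\bf G}-{\bf G}=O(\|\bbeta\|)+O_P(n_1^{-1/2})$, condition $(W_3)$ follows. \hfill $\Box$

\vspace{2mm}
For a fixed bounded function $\bzeta(\y,w)\in\mathbb{R}^m$ with $\E_F(\bzeta^T\bGamma\bzeta)=1$, define
$$\sigma_k=\x_k^T\bzeta,\qquad Z_k=n^{-1/2}\sum_{i=1}^n\{\sigma_k(O_i)-\E_{\bbeta}\sigma_k\},\qquad\varrho=\mu'(0)I_L^{-1/2}\E_F(\bzeta^T\bGamma\bpsi).$$
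Thus $\varrho$ is the correlation under $P_{\bf 0}$ between $\sigma_k$ and the likelihood score for $\beta_k$.

\begin{lemma}
\label{scores}
Under $(E)$, the following hold uniformly on ${\cal P}$.

${\rm (a)}$ $\E_{\bbeta}\sigma_k=\beta_k\sqrt{I_L}(\varrho+o(1))$ and $\E_{\bbeta}\sigma_k^2=1+o(1)$, uniformly in $k$.

${\rm (b)}$ For $J=S$ or $J=S^c$, and any non-random signs $\iota_k$,
$$\max_{k\in J}\iota_kZ_k=\sqrt{2\log|J|}+o_P(\sqrt{\log d}).$$
\end{lemma}
{\bf Proof.} (a) Write $\bxi_{\bbeta}=\bxi'+\beta_k\mu'(0)\x_k+O(|\beta_k|\|\bbeta\|_1)$, where $\bxi'$ is obtained by setting $\beta_k=0$. Under $P_{\bf 0}$, the column $\x_k$ is centred and independent of $(\bxi',\y,w)$. This gives the mean. The second moment follows from the uniform bound on the density.

(b) The upper bound follows from Bernstein's inequality and a union bound. If $\log|J|=o(\log d)$, the lower bound follows from $Z_k=O_P(1)$. Otherwise, apply Lemma \ref{mixture} to $P=P_{\bbeta}$, with $M=|J|$ and
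$$h_k=\iota_k\sqrt{(2-2\eta)n^{-1}\log M}\,(\sigma_k-\E_{\bbeta}\sigma_k).$$
On $S^c$ the scores are uncorrelated. On $S$ their covariances are $O(\|\bbeta\|)$, and $\|\bbeta\|\log s\to0$. The conditions of the lemma therefore hold.

Under $P_k^n$, the variable $\iota_kZ_k$ has mean $(1+o(1))\sqrt{(2-2\eta)\log M}$ and bounded variance. Hence the maximum exceeds $\sqrt{(2-3\eta)\log M}$ with probability tending to one under the mixture, and so under $P_{\bbeta}^n$. Since $\eta>0$ can be arbitrarily small, (b) follows. \hfill $\Box$

\begin{theorem}{\rm (Sharp threshold and adaptation)}
\label{explicit}

Assume $(E)$, and let $r^*=\max\{(1+\sqrt\gamma)^2,\ \gamma D\}$.

${\rm (a)}$ The adaptive rule is design-valid at level $0$. It is consistent on ${\cal P}$ if $r>r^*$.

${\rm (b)}$ If $r<(1+\sqrt\gamma)^2$, no rule is consistent on ${\cal P}$. If $r<r^*$, no rule which is design-valid at a level $\alpha<1$ is consistent on ${\cal P}$. Both statements apply to rules that know $H$, $F$, $\bpsi$, $s$ and $b$.

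${\rm (c)}$ Let ${\bf M}$ be any fixed $m\times m$ matrix with $\bGamma{\bf M}\neq{\bf 0}$, and let $U_k=\sum_iw_i\x_{ik}^T{\bf M}\e_{0i}$ be the survey-weighted GEE score. If $r<D(1+\sqrt\gamma)^2$, then $\min_{k\in S}|U_k|<\max_{k\notin S}|U_k|$ with probability tending to one. Hence no threshold applied to these scores is consistent.
\end{theorem}
{\bf Proof.} (a) Since $B^{-\varepsilon/4}\le e^{-\sqrt\ell/4}\to0$, validity follows from Corollary \ref{confirm} and Lemma \ref{tests}(a). By Lemma \ref{verify},
\begin{equation}
\sum_{k\in S}e^{-ct_k}=d^{\,\gamma-cr/D+o(1)}. \label{signs}
\end{equation}
If $r>\gamma D$, Lemma \ref{tests}(b) therefore applies. It remains to show that ${\rm Pr}\{T(A)\neq S\}=o(1/B)$ when $r>(1+\sqrt\gamma)^2$.

For large $n$, $(M_0)$ gives $\log d\le\sqrt n$ and $\ell\le\log n$. By Hoeffding's inequality, outside an event of probability $o(1/B)$,
$$n'\ge(1-2\varepsilon)n,\qquad\max_k\|{\bf C}_k-\boldsymbol{\Sigma}_k\|\le\ell^{-2}/2,\qquad\mbox{where }\boldsymbol{\Sigma}_k=\E_{\bbeta}({\bf q}_k{\bf q}_k^T).$$
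Given $n'$, the records of the replicate are independent with law $P_{\bbeta}$.

Let $k\notin S$. The vector ${\bf p}_k=(\boldsymbol{\Sigma}_k+\ell^{-2}{\bf I}/2)^{-1/2}{\bf q}_k$ is centred, has covariance at most ${\bf I}$ and has norm at most $C\ell$. On the event above, $Q_k\le n'\|\bar{\bf p}_k\|^2$. Take an $\varepsilon/2$-net of the unit sphere with at most $(5/\varepsilon)^{m\ell}$ points. If $k\in T$, then some point ${\bf v}$ of the net satisfies
$$\sqrt{n'}\,{\bf v}^T\bar{\bf p}_k>(1+\varepsilon)\sqrt{2\log d}.$$
Since $\ell\sqrt{n^{-1}\log d}=o(\varepsilon)$, Bernstein's inequality bounds the probability of this inequality by $d^{-1-\varepsilon}$. The sum over $k$ and ${\bf v}$ is at most $(5/\varepsilon)^{m\ell}d^{-\varepsilon}=o(1/B)$.

Let $k\in S$. Dyadic step functions are dense in $L^2(F)$, so we can fix such a function $\bzeta$, and $\eta>0$, with $\varrho\sqrt r>1+\sqrt\gamma+2\eta$. For large $n$ we have $\sigma_k={\bf v}^T{\bf q}_k$, with $\|{\bf v}\|^2\le C\ell$. By the Cauchy-Schwarz inequality,
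$$Q_k\ge\frac{n'({\bf v}^T\bar{\bf q}_k)^2}{{\bf v}^T({\bf C}_k+\ell^{-2}{\bf I}){\bf v}}\ge(1-o(1))\,n'({\bf v}^T\bar{\bf q}_k)^2.$$
By Lemma \ref{scores}(a), $k\notin T$ then requires $\sqrt{n'}\,{\bf v}^T\bar{\bf q}_k$ to deviate from its mean by at least $(\sqrt\gamma+\eta)\sqrt{2\log d}$. By Bernstein's inequality, this happens for some $k\in S$ with probability at most $d^{-\eta^2+o(1)}=o(1/B)$.

(b) If $r<\gamma D$, then by \eqref{signs} condition $(C_2^c)$ fails for some $c>1$, and Theorem \ref{nec} applies. It remains to treat $r<(1+\sqrt\gamma)^2$.

Give $S$ the uniform prior on sets of size $s$, and let all non-zero coefficients equal $b$. The probability of recovery is maximized by maximum likelihood. It therefore suffices to find, with probability tending to one, a support with a larger likelihood than $S$.

Let $\bbeta'$ be obtained by exchanging $k\in S$ with $l\notin S$. By symmetry, $c_{\bbeta'}=c_{\bbeta}$. With $\bzeta=\mu'(0)I_L^{-1/2}\bpsi$, we have, uniformly,
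$$h_{kl}:=\frac{dP_{\bbeta'}}{dP_{\bbeta}}-1=b\sqrt{I_L}(\sigma_l-\sigma_k)+o(b),\qquad\E_{\bbeta}h_{kl}=0.$$
Apply Hoeffding's inequality to the centred remainders and to the $h_{kl}^2$, with a union bound over at most $d^2$ pairs. Uniformly in $k$ and $l$, we obtain
$$\sum_ih_{kl}(O_i)=\sqrt{2r\log d}\,(Z_l-Z_k)+o_P(\log d),\qquad\sum_ih_{kl}^2(O_i)=(4r+o_P(1))\log d.$$
By Lemma \ref{scores}(b),
$$\max_{k,l}\sum_i\log\{1+h_{kl}(O_i)\}=2\{\sqrt r(1+\sqrt\gamma)-r+o_P(1)\}\log d,$$
which is positive with probability tending to one.

(c) Take $\bzeta$ proportional to $w{\bf M}\e_0$, with the sign for which $\varrho\ge0$. By the Cauchy-Schwarz inequality,
$$\varrho^2=\frac{\mu'(0)^2\{{\rm tr}(\bGamma{\bf M})\}^2}{I_L\,{\rm tr}(\bGamma{\bf M}\bOmega_0{\bf M}^T)}\le\frac1D.$$
Measure $n^{-1/2}\sum_i\sigma_k(O_i)$ in units of $\sqrt{2\log d}$. By Lemma \ref{scores}, the largest absolute value on $S^c$ is $1+o_P(1)$. Some $k\in S$ has absolute value $|\varrho\sqrt r-\sqrt\gamma|+o_P(1)$. Since $|\varrho\sqrt r-\sqrt\gamma|<1$, the conclusion follows. \hfill $\Box$

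\vspace{2mm}
Design validity is therefore free, to first order, exactly when $\sqrt\gamma(\sqrt D-1)\le1$. Table \ref{tab} evaluates the constants in Theorem \ref{explicit}. They are limits, and the bound $2B^{-\varepsilon/4}$ decreases slowly, so we make no claim about the performance of these tuning sequences in moderate samples.

\begin{table}[htbp]
\caption{Sample sizes for exact selection, in units of $2\log d/(b^2I_L)$.}
\begin{center}
\begin{tabular}{l c ccc ccc}
\toprule
 & Best rule, & \multicolumn{3}{c}{Best design-valid rule} & \multicolumn{3}{c}{Weighted scores (at least)}\\
\cmidrule(lr){3-5}\cmidrule(lr){6-8}
$\gamma$ & unprotected & $D=2$ & $D=4$ & $D=8$ & $D=2$ & $D=4$ & $D=8$\\
\midrule
0 & 1.00 & 1.00 & 1.00 & 1.00 & 2.00 & 4.00 & 8.00\\
0.25 & 2.25 & 2.25 & 2.25 & 2.25 & 4.50 & 9.00 & 18.00\\
0.64 & 3.24 & 3.24 & 3.24 & 5.12 & 6.48 & 12.96 & 25.92\\
\bottomrule
\end{tabular}
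\end{center}
\label{tab}
\end{table}

\begin{remark}
{\rm Let ${\bf V}=\E_F(w\e_0\e_0^T)$ be the population covariance of the responses, and take $\bpsi={\bf V}^{-1}\e_0$. If $w$ is independent of $\y$, the design is ignorable and $D=\E_Fw^2$ is Kish's design effect. For the same $F$, the informative score $\bpsi=w{\bf V}^{-1}\e_0/\E_Fw^2$ has $I_L=I_W$. Thus the efficiency bound gives the correct threshold for a least favourable mechanism. The adaptive rule attains that threshold in this case, and a smaller one whenever $D>1$.}
\end{remark}

\begin{remark}
{\rm Keep $\bpsi={\bf V}^{-1}\e_0$, but let $w\in[w_-,w_+]$ depend on $\y$ in any way. Since $(w-w_-)(w_+-w)\ge0$, we have, in the order of symmetric matrices,
$$w_-w_+\E_F(\bpsi\bpsi^T)\le(w_-+w_+){\bf V}^{-1}-{\bf V}^{-1}\bOmega_0{\bf V}^{-1}\le\tfrac14(w_-+w_+)^2\bOmega_0^{-1}.$$
Hence $D\le(w_-+w_+)^2/(4w_-w_+)$, which is at most four when $w_+/w_-\le7+4\sqrt3$. The simulations in \cite{dqr21} use five binary responses and $z=1+\sum_jy_j$. For this size measure $D\le49/24$, so in the present model the protection given by the weights is free for every $\gamma$.}
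\end{remark}

\end{document}
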